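\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributionally Robust Selection of the Best with\\ Optimal Sample Size for Any Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In robust selection of the best (RSB), each of $k$ simulated alternatives is evaluated under $m$ plausible input distributions. The goal is to select, with probability at least $1-\alpha$, an alternative whose worst-case mean is within $\delta$ of the smallest. Fan, Hong and Zhang achieve this for normal outputs with a two-stage procedure that needs on the order of $km\log(km/\alpha)\,\sigma^2/\delta^2$ samples, where $\sigma^2$ is the largest variance of a pairwise difference. We determine how far this can be lowered with any given number of stages. Our procedure has the same finite-sample guarantee and allows unknown variances, common random numbers and heavy tails. For large $\sigma/\delta$, five stages reduce the coefficient of $\sigma^2/\delta^2$ to the order of $(k+m)\log(1/\alpha)+km\log\log(km/\alpha)$ or less, and further stages remove the double logarithm. A lower bound matches our coefficient up to an absolute constant for every number of stages, every $\alpha\le0.1$ and every $m\le e^k$. The optimal coefficient contains a square-root term that appears only when the number of stages after the first is $3,6,10,\ldots$, and this term can dominate all the others.
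\end{abstract}

\section{Introduction}

A simulation model is only as credible as its input distribution, and limited data often leave several candidates for that distribution. \citet{FHZ} proposed to judge each alternative by its worst mean performance over the candidates. The resulting problem, robust selection of the best (RSB), involves $km$ simulated systems when there are $k$ alternatives and $m$ candidates.

That paper has two main theorems; we follow the numbering of its arXiv version. Theorem 1 states that a two-stage procedure, Procedure T, selects an alternative within $\delta$ of the best with probability at least $1-\alpha$ if the outputs are jointly normal. Theorem 2 asserts the same guarantee as $\alpha\to0$ for a sequential procedure, Procedure S, if the outputs have a finite moment generating function near the origin. The analysis of Procedure T involves only $k+m-2$ comparisons. Its cost is nevertheless multiplicative, because each of the $km$ systems receives a sample size proportional to $\log(km/\alpha)$.

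Adaptive sampling can reduce this cost, but each adaptation requires the simulation to pause and collect its results. In this paper, we ask for the smallest expected sample size that delivers the guarantee of Procedure T within a prescribed number of stages.

\subsection{Main Contributions}

First, for every $r\ge1$ we construct a procedure with one pilot stage and $r$ further stages. It is valid in finite samples under a condition that covers all jointly normal outputs and all outputs whose differences have bounded kurtosis. With finite variances alone, it is valid for all sufficiently small $\alpha$. For $m\le e^k$, the coefficient of $\sigma^2/\delta^2$ in its expected sample size is $O(H_r)$, where $H_r$ is given explicitly in \eqref{eq:H}. The rate of Procedure T is $H_1$.

Second, we prove that no procedure with the same number of stages has a coefficient of smaller order, even for independent normal outputs. The constants in both bounds are independent of $k$, $m$, $\alpha$ and $r$.

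Third, we identify what the two layers of the problem cost. For fixed $\alpha$ and $k=m$, a sample size linear in the number of systems requires $(\frac12+o(1))(\log^*k)^2$ stages, where $\log^*k$ counts the logarithms needed to bring $k$ down to $1$. Ordinary selection needs only $O(\log^*k)$ stages. Moreover, alternatives cannot be discarded safely until the optimal value has been bounded from above. This produces an additional square-root term when $r=3,6,10,\ldots$.

\subsection{Related Literature}

Our work draws on three lines of research. The first is RSB itself. \citet{Gao} and \citet{Wan} allocate a fixed budget. \citet{LWH} show that a consistent procedure must sample $k+m-1$ systems infinitely often, and they give one that samples no others infinitely often. We take from \citet{FHZ} and \citet{LWH} the idea that one system suffices to rule out an inferior alternative.

The second is maximin action identification, the name of the same problem in the bandit literature. \citet{GKK} and \citet{KK17} give fully sequential algorithms with gap-dependent guarantees. The worst-case bound for the racing algorithm of the former has the same order as Procedure T. \citet{KK21} obtain asymptotic optimality for exact identification as $\alpha\to0$, under regularity conditions. \citet{LNJ} study good selection with a fixed budget, with a gap between their upper and lower bounds. These results assume a known noise class and do not optimize under a limit on the number of stages.

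The third is limited adaptivity in problems with one layer. \citet{GS} prove that computing a noisy OR of $n$ bits with $O(n)$ queries needs $\Omega(\log^*n)$ rounds. A single phase of our lower bound is a normal analogue of their result. \citet{AAAK}, \citet{CMM} and \citet{Jin} obtain iterated-logarithm trade-offs for ordinary selection, and \citet{TD} give instance-dependent bounds on the expected number of batches. Both layers of our procedure use the aggressive elimination of \citet{AAAK}; see also \citet{HKS}. Taking a threshold from a random subset goes back to \citet{FR} and is used under noise by \citet{CMM}. Guessing, verifying and occasionally repairing is the pattern of the three-stage tests of \citet{Lorden}. To our knowledge, the trade-off for the two-layer problem has not been determined before.

Section \ref{sec:model} sets up the problem and defines $H_r$. Section \ref{sec:proc} presents the procedure and its guarantee. Section \ref{sec:eff} gives the lower bound and compares the procedure with Procedures T and S. Section \ref{sec:conc} concludes, and the appendices contain the proofs.

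\section{Robust Selection of the Best}\label{sec:model}

Let $k,m\ge2$, $\delta>0$ and $0<\alpha\le0.1$. System $(i,j)$ is alternative $i$ under input distribution $j$. Its output $X_{ij}$ has mean $\mu_{ij}$, and $\mu_i=\max_j\mu_{ij}$ is the worst-case mean of alternative $i$. The means are arbitrary, and ties are allowed. A procedure that selects $i^*$ is \emph{valid} if
\begin{equation}\label{eq:valid}
\PP\{\mu_{i^*}-\min_i\mu_i\le\delta\}\ge1-\alpha .
\end{equation}

Replications of the vector $(X_{ij})$ are independent and identically distributed. Its coordinates may be dependent, as they are under common random numbers. In each \emph{stage}, a procedure chooses finitely many new replications and the coordinates to evaluate in each. The choice may depend on earlier stages and on auxiliary randomness. The total sample size $N$ is the number of evaluated coordinates. We write
\[
L=\log(1/\alpha),\qquad \lambda=\log(km/\alpha),\qquad \sigma^2=\max_{(i,j),(i',j')}\Var[X_{ij}-X_{i'j'}].
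\]
The constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless we state that a parameter is fixed.

Our procedure observes the differences $Y_{ij}=X_{ij}-X_{11}$, each at the cost of two samples. This shifts all the means equally, so we continue to denote them by $\mu_{ij}$. The variances are estimated from blocks of $n_0\ge2$ replications.

\begin{assumption}\label{asp}
All outputs have finite variance. For each $(i,j)$, the sample variance of $n_0$ replications of $Y_{ij}$ is at least $\Var[Y_{ij}]/1000$ with probability at least $31/32$.
\end{assumption}

Jointly normal outputs satisfy Assumption \ref{asp} with $n_0=2$, because $\PP\{\chi_1^2<0.001\}<0.026$. If each nonconstant $Y_{ij}$ has kurtosis at most $\kappa$, its sample variance has relative variance at most $(\kappa+1)/n_0$. Then $n_0\ge33(\kappa+1)$ suffices by Chebyshev's inequality. By the law of large numbers, any fixed distribution with finite variances satisfies the assumption for all large $n_0$.

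\subsection{The Optimal Rate}

Let $\ell_1(y)=\max\{1,\log y\}$ and $\ell_{t+1}=\ell_1\circ\ell_t$. For integers $a,b\ge0$, define
\[
\rho(a,b)=\sum_{t=0}^{a}\bigl(1+(b-t)^+\bigr).
\]
This is the number of stages in $a+1$ outer-layer phases when the inner layer takes $b+1$ stages at first, and one fewer in each later phase until it takes only one. The function $\rho$ is strictly increasing in each argument, and $\rho(a,a)=(a+1)(a+2)/2$. For $r\ge1$, put
\begin{align}
h_r&=\min_{(a,b):\,\rho(a,b)\le r}\ \max\bigl\{\ell_{a+1}(k/\alpha),\ \ell_{b+1}(m),\ \one\{\rho(a,b)=r\}\,\ell_{b+1}(1/\alpha)\bigr\},\nonumber\\
g_r&=\begin{cases}\sqrt{\lambda\,\ell_a(\min\{m,1/\alpha\})/k},&\text{if $r=\rho(a,a)$ for some $a\ge1$},\\ 0,&\text{otherwise},\end{cases}\nonumber\\
H_r&=(k+m)L+km\,(h_r+g_r).\label{eq:H}
\end{align}

\subsection{Sampling Levels}

Suppose that we can spend an effort $z\ge1$ per system. Concentrating it on a fraction $e^{-y}$ of the systems gives each of them an effort $ze^{y}$. We therefore define the levels
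\[
z_0=z,\qquad z_{t+1}=ze^{z_t},\qquad \bar z_t=\min\{z_t,\lambda\},
\]
and use the same notation with other letters in place of $z$. Let
\begin{gather*}
a(z)=\min\{t:z_t\ge\log(k/\alpha)\},\qquad b(z)=\min\{t:z_t\ge\log m\},\\
R(z)=\rho(a(z),b(z))+\one\{z_{b(z)}<L\}.
\end{gather*}
Both $a(z)$ and $b(z)$ are nonincreasing. Multiplying $z$ by a factor greater than one multiplies each $z_t$ by at least that factor.

\begin{lemma}\label{lem:levels}
Let $z\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $z\ge\ell_{t+1}(y)$, then $z_t\ge\log y$. If $z_t\ge\log y$, then $3z\ge\ell_{t+1}(y)$.
\item If $z\ge h_r$, then $R(z)\le r$. If $R(z)\le r$, then $3z\ge h_r$.
\end{enumerate}
\end{lemma}

\section{Multi-Stage RSB Procedure}\label{sec:proc}

A lower bound on $\mu_i$ is cheap to certify, since it needs only one system, which we call a \emph{witness}. An upper bound needs all $m$ systems. We therefore carry out two runs in parallel. The \emph{main run} finds a witness for every alternative. The \emph{scout run} spends more effort on a small random set of alternatives, and so obtains an upper bound on the optimal value early. A final step examines the alternatives whose witnesses fall clearly below this bound.

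As in \citet{Stein}, a pilot stage supplies a variance estimate $\hat\sigma^2$. Means are then estimated by the median-of-means method \citep[see][]{LM}. For $\gamma>0$ and $s\ge1$, a \emph{$(\gamma,s)$-estimate} of $\mu_{ij}$ is the median of $2\lceil s\rceil+1$ averages, each of $\lfloor32\hat\sigma^2/\gamma^2\rfloor+1$ observations of $Y_{ij}$. After the pilot, every observation uses its own replication. Tolerances are divided among steps by the weights
\[
w(v,u)=2^{-\min\{v,u-v\}},\qquad\text{for which}\quad\sum_{v=0}^uw(v,u)\le4 .
\]
Ties are broken by index. When more items are to be retained than are available, all are retained.

\subsection{Inner-Layer: Finding a Witness}

The routine $\mathrm{Search}(i,z,t,\gamma)$ takes $u+1$ stages, where $u=(b(z)-t)^+$. It starts with all $m$ systems of alternative $i$. In step $v=0,\ldots,u$, it computes a $(\gamma w(v,u)/8,\,10\bar z_{t+v})$-estimate for each remaining system. If $v<u$, it retains the
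\[
m_{v+1}=\bigl\lceil m\,\bar z_t\,w(v+1,u)^3/\bar z_{t+v+1}\bigr\rceil
\]
systems with the largest estimates. After step $u$, it returns the largest estimate $V_i$ of that step and the index $J_i$ of the corresponding system.

\subsection{Outer-Layer: Screening Alternatives}

Let $\eps=\delta/13$, and let $x$ be the budget parameter chosen below. A \emph{run with parameter $z$} starts from a set $A_0$ of alternatives. Its phase $t$, where $0\le t\le a(z)$, applies $\mathrm{Search}(i,z,t,\eps w(t,a(z)))$ to all $i\in A_t$ in parallel and overwrites their stored pairs $(V_i,J_i)$. If another phase follows, $A_{t+1}$ consists of the
\[
q_{t+1}=\bigl\lceil kx\,w(t+1,a(z))^3/\bar z_{t+1}\bigr\rceil
\]
alternatives with the smallest values among those updated in phase $t$. Each run keeps its own stored pairs.

\subsection{The Procedure}

\begin{procedure}[Procedure M: Multi-Stage RSB Procedure]\mbox{}
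\begin{enumerate}[start=0]
\item \emph{Setup.} Let $x^\circ=8+L/m+\lambda/k+h_r+g_r$, $a^\circ=a(x^\circ)$ and $b^\circ=b(x^\circ)$. Set $x=6x^\circ$ if $b^\circ>a^\circ\ge1$ and $(x^\circ_{a^\circ})^2\ge\lambda$. Otherwise set $x=x^\circ$. Put $a=a(x)$, $b=b(x)$, $f=6kx/\bar x_a$ and $x'=fx$. Note that $f\ge6$.

\item \emph{Pilot.} Evaluate all systems on $2\lceil3\lambda\rceil+1$ blocks of $n_0$ replications. For each $(i,j)$, take the median of the block sample variances of $Y_{ij}$. Let $\hat\sigma^2$ be $1000$ times the largest median. If $a=0$, set $F=\{1,\ldots,k\}$ and $U=\infty$, and go to step 4.

\item \emph{Screening.} Carry out the following two runs in parallel.
\begin{enumerate}[label*=\arabic*]
\item \emph{Main run.} Run phases $0,\ldots,a-1$ with parameter $x$, starting from all alternatives. If $x_b<L$, which implies $b<a$, end phase $b$ with one extra \emph{audit} stage. The audit updates all $k$ alternatives, replacing $V_i$ by $2\eps$ plus a new $(\eps,7L)$-estimate of $\mu_{iJ_i}$.
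\item \emph{Scout run.} Run phases $0,\ldots,a(x')$ with parameter $x'$, starting from a uniformly random set $S$ of $\lceil k/f\rceil$ alternatives. Let $U$ be the smallest value returned in its last phase.
\end{enumerate}

\item \emph{Comparison.} Let $F=\{i:V_i<U-9\eps\}$, using the values stored by the main run.

\item \emph{Selection.} Apply $\mathrm{Search}(i,x,a,\eps)$ to all $i\in F$ in parallel. Take the minimum of $U$ and the returned values, and select the alternative that produced it.\hfill$\Box$
\end{enumerate}
\end{procedure}

\subsection{Statistical Validity and Sample Size}

\begin{theorem}\label{thm:upper}
Let $r\ge1$ and suppose that Assumption \ref{asp} holds. Procedure M uses at most $r+1$ stages, satisfies \eqref{eq:valid}, and has
\[
\EE[N]\le C\Bigl(1+\frac{\sigma^2}{\delta^2}\Bigr)(H_r+m\log m)+Cn_0km\lambda .
\]
If $m\le e^k$, then $m\log m\le H_r$.
\end{theorem}

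\begin{remark}
The last term is the cost of the pilot, which does not grow with $\sigma/\delta$. If $\sigma^2$ is known, we may set $\hat\sigma^2=\sigma^2$ and omit the pilot. The same proof then gives the theorem with $r$ stages and without the last term, for all outputs with finite variances.
\end{remark}

\section{Computational Efficiency}\label{sec:eff}

\subsection{A Matching Lower Bound}

Let $\mathcal G_\sigma$ be the finite family of instances whose outputs are independent and normal, with variance $\sigma^2/2$ and means in $\{0,2\delta,4\delta\}$.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $m\le e^k$.
\begin{enumerate}[label=(\roman*)]
\item For each $\sigma>0$, every procedure that has at most $r$ stages and is valid on $\mathcal G_\sigma$ satisfies
\[
\max_{\mathcal G_\sigma}\EE[N]\ge c\,\frac{\sigma^2}{\delta^2}\,H_r .
\]
\item Every procedure that has at most $r+1$ stages, does not know $\sigma$, and is valid on every $\mathcal G_\sigma$ satisfies the same inequality for all sufficiently large $\sigma$.
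\end{enumerate}
\end{theorem}

Thus, for jointly normal outputs with unknown covariances and $m\le e^k$, the best coefficient of $\sigma^2/\delta^2$ attainable in $r+1$ stages is $H_r$ up to an absolute constant.

\subsection{Comparison Between Procedure M and Procedure T}

Procedure T gives each system at least $4h^2S^2/\delta^2$ samples. Here $S^2$ is the largest first-stage sample variance of a pairwise difference, and $h$ is the upper $\alpha/(k+m-2)$ quantile of a Student's $t$ distribution. Its expected total sample size is therefore at least $c\,km\lambda\sigma^2/\delta^2$. Since $H_1\asymp km\lambda$, Theorem \ref{thm:lower} shows that this order cannot be improved in two stages. The gains from further stages follow by substitution in \eqref{eq:H}.

First, one further stage gives $H_2\asymp km\,(L+\log\min\{k,m\}+\ell_2(km))$. The pair $(a,b)=(1,1)$ gives
\[
H_4=O\bigl((k+m)L+km\log\lambda\bigr),
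\]
and the same bound holds for $H_3$ when $L\lambda\le k$. For large $r$ we have $H_r\asymp km+(k+m)L$, provided that $m\le e^k$.

Second, fix $k$ and $m$ and let $\alpha\to0$. Then $H_1$ and $H_2$ are of order $kmL$. For $r\ge3$, the pair $(1,0)$ gives $h_r=O(\log L)$, and $g_r=O(\sqrt L)$, so $H_r\sim(k+m)L$. Hence four stages, including the pilot, are necessary and sufficient for an additive sample size in this regime.

Third, fix $\alpha$ and let $k=m$. Then $H_r\asymp k^2\ell_j(k)$, where $j$ is the largest integer with $j(j+1)/2\le r$. This gives the count of $(\frac12+o(1))(\log^*k)^2$ stages stated in the introduction.

Last, the term $g_r$ can dominate. For $m=\lfloor e^k\rfloor$ and $\alpha=e^{-k}$, the ratio $H_r/(km)$ has order $k$, $k$, $\sqrt k$ and $\log k$ for $r=1,2,3,4$, respectively, although $h_3\asymp\log k$.

\subsection{Comparison Between Procedure M and Procedure S}

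Let $n_0\to\infty$ arbitrarily slowly as $\alpha\to0$. By Theorem \ref{thm:upper}, Procedure M satisfies \eqref{eq:valid} for all small $\alpha$ on any fixed instance with finite variances. This gives the asymptotic guarantee asserted for Procedure S without any exponential moment.

\begin{remark}
Our pilot takes on the order of $n_0\lambda$ replications, whereas Theorem 2 in the arXiv version of \citet{FHZ} asks only that the initial sample size $n$ tend to infinity. That condition is not sufficient. Take $k=m=2$ and independent normal outputs with unit variance, with mean $0$ for alternative 1 and $2\delta$ for alternative 2. Consider the event that all initial outputs of alternative 1 lie in $[2,2+1/L]$ and all those of alternative 2 lie in $[0,1/L]$. It has probability at least $(c_\delta/L)^{4n}$ for some $c_\delta>0$. On this event, every sample variance of a difference is at most $2/L^2$. The confidence half-widths of Procedure S are then $O(L^{-1/2})$, so for small $\alpha$ it eliminates alternative 1 at once. If $n=o(L/\log L)$, its error probability divided by $\alpha$ tends to infinity.
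\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We have determined, up to an absolute constant, the optimal coefficient of $\sigma^2/\delta^2$ for robust selection with any number of stages, when $m\le e^k$. For larger ambiguity sets, Theorem \ref{thm:upper} still holds, but we do not claim that it is tight.

The results concern the worst case over the means. They do not describe the savings that a sequential procedure can make on instances with large gaps. Our constants are also large and we report no numerical experiments, so the improvement over Procedure T is one of order. Smaller constants and a cheaper pilot are needed before it can be expected on problems of moderate size.

\appendix

\section{Proofs for the Multi-Stage RSB Procedure}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
Let $\exp^{(t)}$ be the $t$-fold exponential. Induction, using $ye^{y/3}\le e^y$, gives
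\[
\exp^{(t)}(z)\le z_t\le\exp^{(t)}(3z)/3,
\]
which proves (i). Suppose that $z\ge h_r$, and let $(a,b)$ attain $h_r$. By (i), $a(z)\le a$ and $b(z)\le b$. If $\rho(a(z),b(z))<r$, then $R(z)\le r$. Otherwise $b(z)=b$ and $\rho(a,b)=r$, so $z_b\ge L$ and $R(z)=r$. Conversely, if $R(z)\le r$, the pair $(a(z),b(z))$ is feasible in the definition of $h_r$, and its value is at most $3z$ by (i).
\end{proof}

\subsection{The Two Layers}

If $2n+1$ independent events each have probability at most $p$, then
\begin{equation}\label{eq:median}
\PP\{\text{at least $n+1$ of them occur}\}\le2^{2n+1}p^{n+1}\le(4p)^{n+1}.
\end{equation}
Call the pilot \emph{successful} if $\hat\sigma^2\ge\max_{ij}\Var[Y_{ij}]$. In this subsection, we condition on a successful pilot. By Chebyshev's inequality and \eqref{eq:median}, a $(\gamma,s)$-estimate then errs by more than $\gamma$ with probability at most $e^{-s}$. We also use the following elementary facts for $z\ge8$:
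\begin{equation}\label{eq:growth}
z_{t+1}\ge64z_t,\qquad 8^{t+1}z\le z_t^2\le e^{z_t}.
\end{equation}

\begin{lemma}\label{lem:search}
For $z\ge8$, the output of $\mathrm{Search}(i,z,t,\gamma)$ satisfies
\[
\PP\{V_i<\mu_i-\gamma\}\le e^{-7\bar z_t},\qquad
\PP\{V_i>\mu_{iJ_i}+\gamma\}\le e^{-7\bar z_{\max\{t,b(z)\}}}.
\]
Whether or not the pilot is successful, the search uses $O((1+\hat\sigma^2/\gamma^2)\,m\bar z_t)$ samples.
\end{lemma}

We call these two events \emph{underestimation} and \emph{overestimation}.

\begin{proof}
Write $w_v=w(v,u)$ and $\gamma_v=\gamma w_v/8$. Since $t+u=\max\{t,b(z)\}$, we have $\bar z_{t+u}\ge\log m$. A union bound over the estimates of the last step proves the second inequality.

For $v<u$ we have $\bar z_{t+v}=z_{t+v}$, and \eqref{eq:growth} gives $m_{v+1}\ge me^{-2z_{t+v}}$. By Markov's inequality, the probability that at least $m_{v+1}$ estimates in step $v$ are too large by more than $\gamma_v$ is at most $e^{-8z_{t+v}}$. For $v\le u$, fix a remaining system of largest mean. Its estimate is too small by more than $\gamma_v$ with probability at most $e^{-10\bar z_{t+v}}$. These probabilities sum to at most $5e^{-8\bar z_t}\le e^{-7\bar z_t}$.

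Suppose that none of these events occurs. If the fixed system is discarded in step $v$, some retained system has at least as large an estimate, and this estimate exceeds its mean by at most $\gamma_v$. The largest remaining mean thus falls by at most $2\gamma_v$. Hence $V_i\ge\mu_i-2\sum_v\gamma_v\ge\mu_i-\gamma$.

In units of $1+\hat\sigma^2/\gamma^2$, the sample size is at most a constant times
\[
m\bar z_t+\sum_{v=1}^u\frac{m_v\bar z_{t+v}}{w_v^2}\le5m\bar z_t+\sum_{v=1}^u4^{u-v}z_{t+v}.
\]
If $u\ge1$, the last sum is at most $2z_{b(z)}=2z\exp(z_{b(z)-1})\le2zm\le2m\bar z_t$.
\end{proof}

\begin{lemma}\label{lem:quota}
Consider a run with parameter $z\ge8$, and let $t<a(z)$. If $B$ is a sum of at most $k$ independent indicators, each with mean at most $e^{-6z_t}$, then
\[
\EE(B-q_{t+1}/2)^+\le e^{-4z_t},\qquad \PP\{B\ge q_{t+1}\}\le2e^{-2z_t}/\lambda .
\]
\end{lemma}

\begin{proof}
Write $q=q_{t+1}$. By \eqref{eq:growth}, $q\ge kxe^{-2z_t}\ge\max\{k,\lambda\}e^{-2z_t}$. Hence $\Var B\le\EE B\le qe^{-4z_t}\le q/4$. The inequality $(y-s)^+\le y^2/(4s)$ gives $(B-q/2)^+\le(B-\EE B)^2/q$, which proves the first bound. The second follows from the first by Markov's inequality.
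\end{proof}

Put $a'=a(x')$ and $b'=b(x')$. If $a'\ge1$, then $6kx^2/\bar x_a=x'<\log(k/\alpha)\le\bar x_a\le\lambda$. In particular, $\lambda>48$ and $k<\lambda^2$, so $\log k\le2\lambda/3$. We record that
\begin{equation}\label{eq:smallk}
a'\ge1\quad\Longrightarrow\quad 6kx^2<\bar x_a^2\quad\text{and}\quad\lambda\le3(L+\log m).
\end{equation}

\begin{lemma}\label{lem:final}
If $a\ge1$, then $\EE|F|=O(f)$.
\end{lemma}

\begin{proof}
Let $\mu_S=\min_{i\in S}\mu_i$. We first show that
\begin{equation}\label{eq:scout}
\PP\{U>\mu_S+8\eps\}\le2/\lambda .
\end{equation}
Fix a best member of $A_t$ in each phase of the scout run. Suppose that none of these is overestimated, and that fewer than $q_{t+1}$ alternatives are underestimated in each phase $t<a'$. By the argument of Lemma \ref{lem:search}, $\min_{i\in A_t}\mu_i$ rises by at most $2\eps w(t,a')$ in phase $t$. Hence $U\le\mu_S+8\eps$.

By Lemmas \ref{lem:search} and \ref{lem:quota}, these conditions fail with probability at most $(a'+1)e^{-7y}+1/\lambda$, where $y=\min\{x'_{b'},\lambda\}$. If $a'=0$, then $y\ge\lambda/2$. If $a'\ge1$, then $a'+1\le x'_{a'-1}<\lambda$. In that case, \eqref{eq:smallk} and $L\le mx$ also give $\lambda\le4mx\le mx'\le e^{2y}$. In both cases $(a'+1)e^{-7y}\le1/\lambda$, which proves \eqref{eq:scout}.

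Now consider the main run, and call an alternative \emph{low} if its stored value is below $\mu_S-\eps$. Outside the event in \eqref{eq:scout}, every member of $F$ is low. Since $k/\lambda\le f$, it suffices to show that the expected number of low alternatives at the end is $O(f)$.

Let $D=|\{i:\mu_i<\mu_S\}|$. For an integer $s\le k$, the event $D\ge s$ requires $S$ to miss $s$ fixed best alternatives. Hence $\PP\{D\ge s\}\le(1-s/k)^{|S|}\le e^{-s/f}$, so $\EE D\le f$ and $\EE D^2=O(f^2)$.

For every alternative and phase, generate in advance the outcome of its search and an audit estimate of the resulting witness, whether or not they are used. Call an alternative \emph{faulty in phase $t$} if its phase-$t$ search underestimates. If there is an audit, also call it faulty in phase $b$ when one of its searches in phases $0,\ldots,b$ overestimates, or one of the associated audit estimates errs by more than $\eps$. Faults are independent across alternatives. A fault in phase $t<a$ has probability at most $(2t+3)e^{-7x_t}\le e^{-6x_t}$. Let $B_t$ be the number of alternatives that are faulty in phase $t$.

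Let $c_t$ count the alternatives that are updated in phase $t$ and are low at its end. For $t\le a-2$, exactly $d_t=(c_t-q_{t+1})^+$ of them are left out of $A_{t+1}$. In a phase without an audit, $c_t\le D+B_t$. The audit lowers a stored value only for an alternative that is faulty in phase $b$. In the audited phase, therefore, $c_b\le D+B_b+\sum_{s<b}d_s$. The final number of low alternatives is at most
\[
c_{a-1}+\sum_{t=0}^{a-2}d_t\le D+B_{a-1}+2\sum_{t=0}^{a-2}\bigl[(D-q_{t+1}/2)^++(B_t-q_{t+1}/2)^+\bigr].
\]
Here $\EE B_{a-1}\le ke^{-x_{a-1}}=kx/x_a\le f$, and the other terms involving $B_t$ contribute $O(1)$ by Lemma \ref{lem:quota}. For $t\le a-2$, we have $x_{t+1}\le64^{-(a-2-t)}\bar x_a$ and $w(t+1,a)\ge2^{-(a-1-t)}$. Thus $q_{t+1}\ge8^{a-2-t}f/48$, and
\[
\sum_{t=0}^{a-2}\EE(D-q_{t+1}/2)^+\le\sum_{t=0}^{a-2}\frac{\EE D^2}{2q_{t+1}}=O(f).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

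\begin{proof}
\emph{Number of stages.} By Lemma \ref{lem:levels}, $R(x)\le r$. If $a=0$, the procedure uses $b+1=R(x)$ stages after the pilot. Let $a\ge1$. Step 4 takes $u=1+(b-a)^+$ stages, and the main run takes $R(x)-u$. It remains to show that $\rho(a',b')+u\le r$. Note that $a'\le a$ and $b'\le b$.

Suppose first that $x=6x^\circ$. Then $x_{a^\circ}\ge\exp(6x^\circ_{a^\circ-1})\ge(x^\circ_{a^\circ})^2\ge\lambda$, so $\max\{a,b\}\le a^\circ$. The number $\rho(a,b)+u$ equals $\rho(a,b)+1$ if $a\ge b$, and $\rho(a+1,b)+1$ if $a<b$. In both cases it is at most $\rho(a^\circ,a^\circ)+1\le\rho(a^\circ,b^\circ)\le r$.

Suppose next that $x=x^\circ$. If $a'<a$, then $\rho(a',b')+u\le\rho(a-1,b)+u=\rho(a,b)\le r$. Let $a'=a$. By \eqref{eq:smallk}, $x_a^2>kx\ge\lambda$, so the setup rule implies $b\le a$ and $u=1$. The claim can then fail only if $b'=b$ and $\rho(a,b)=r$. Assume that both equalities hold.

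Since $R(x)\le r$, we have $x_b\ge L$, and \eqref{eq:smallk} gives $\lambda\le6x_b\le x'_b$. Thus $a=a'\le b$, so $a=b$ and $r=\rho(a,a)$. It follows that $x'\ge6kg_r^2/\lambda=6\ell_a(\min\{m,1/\alpha\})$. By Lemma \ref{lem:levels},
\[
x'_{a-1}\ge6\min\{\log m,L\}.
\]
As $b'=a$, we have $x'_{a-1}<\log m$, and hence $x'_{a-1}\ge6L$. Also, \eqref{eq:smallk} and $x_a=xe^{x_{a-1}}$ give $\log k<2x_{a-1}\le x'_{a-1}/3$. Therefore $x'_{a-1}\ge\log(k/\alpha)$, which contradicts $a'=a$.

\emph{Validity.} By Assumption \ref{asp} and \eqref{eq:median}, the pilot fails with probability at most $e^{-3\lambda}\le\alpha^3$. Condition on a successful pilot, and fix a best alternative $i_0$. Step 4 and the last phase of the scout run work at levels of at least $\log(k/\alpha)$. Except with probability $4k(\alpha/k)^7\le\alpha^7$, none of their searches underestimates or overestimates.

If $a\ge1$, the value finally stored for $i_0$ by the main run comes either from the audit or from a search with $\bar x_{\max\{t,b\}}\ge L$. Indeed, when $x_b<L$, the audit overwrites all earlier values, and later phases have $x_t\ge xe^{x_b}\ge xm\ge L$. We also have $\bar x_{\max\{t,b\}}\ge t$ for $t<a$. This value therefore exceeds $\mu_{i_0}+3\eps$ with probability at most $\alpha^7+\alpha^6\sum_{t\ge0}e^{-t}\le2\alpha^6$.

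The failures listed so far have total probability below $\alpha$. Suppose that none occurs, and let $V^*$ be the minimum in step 4. Then $\mu_{i^*}\le V^*+\eps$. If $i_0\in F$, then $V^*\le\mu_{i_0}+\eps$. Otherwise $V^*\le U\le V_{i_0}+9\eps\le\mu_{i_0}+12\eps$. In both cases $\mu_{i^*}\le\mu_{i_0}+\delta$.

\emph{Sample size.} The pilot uses $O(n_0km\lambda)$ samples. We measure the rest in units of $1+\hat\sigma^2/\delta^2$, and recall that $\lambda\le kx$ and $L\le mx$. Phase 0 costs $O(kmx)$ in the main run and $O((k/f+1)m\min\{fx,\lambda\})=O(kmx)$ in the scout run. By \eqref{eq:growth}, the later phases of a run with parameter $z$ cost at most a constant times
\[
\sum_{t=1}^{a(z)}\frac{q_tm\bar z_t}{w(t,a(z))^2}\le4kmx+m\sum_{t=1}^{a(z)}4^{a(z)-t}\bar z_t\le4kmx+9m\lambda=O(kmx).
\]
The audit costs $O(kL)=O(kmx)$. Step 4 costs $O(|F|m\bar x_a)$, which is $O(kmx)$ if $a=0$. If $a\ge1$, its conditional expectation given a successful pilot is $O(kmx)$ by Lemma \ref{lem:final}. After a failed pilot, it costs $O(km\lambda)$ units, and $\hat\sigma\le\sigma$. Since $km\lambda e^{-3\lambda}\le1$, this case adds only $O(1+\sigma^2/\delta^2)$ expected samples.

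For $y\ge4e$, Markov's inequality and \eqref{eq:median} give
\[
\PP\{\hat\sigma^2>1000y\sigma^2\}\le km(4/y)^{3\lambda}\le16/y^2.
\]
Hence $\EE\hat\sigma^2=O(\sigma^2)$. Finally, $kmx=O(H_r+m\log m)$, and $m\log m\le km\le H_r$ when $m\le e^k$.
\end{proof}

\section{Proofs for the Lower Bound}

\subsection{A Testing Problem for One Alternative}

Consider $m$ independent streams of normal observations with unit variance. Under $\PP_0$ all the means are zero. Under $\QQ_j$, stream $j$ has mean $\theta>0$ and the others have mean zero. Let $\QQ=m^{-1}\sum_j\QQ_j$. A \emph{test} samples in stages, may use auxiliary randomness, and finally accepts or rejects $\PP_0$. We pad tests with empty stages when convenient.

Each observation has \emph{cost} $\theta^2$. Let $\mathcal F_s$ be generated by the auxiliary randomness and the first $s$ stages. Let $T(s)$ be the cost of these stages, which is $\mathcal F_{s-1}$-measurable, and let $T$ be the total cost. Let $n_j(s)$ be the cost spent on stream $j$ in the first $s$ stages, and let $M_j(s)$ be $\theta$ times the sum of its observations. On $\mathcal F_s$, the densities of $\QQ_j$ and $\QQ$ with respect to $\PP_0$ are
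\[
Z_j(s)=e^{M_j(s)-n_j(s)/2}\qquad\text{and}\qquad\Lambda(s)=\frac1m\sum_{j=1}^mZ_j(s).
\]
Under $\PP_0$ and given $\mathcal F_{s-1}$, the ratios $Z_j(s)/Z_j(s-1)$ are independent, with mean $1$ and second moment $e^{n_j(s)-n_j(s-1)}$.

The next lemma rests on two observations that reinforce each other. While $\Lambda$ is not small, a test that is cheap under $\QQ$ cannot spend much under $\PP_0$. While it does not spend much, $\Lambda$ is slow to fall. Put $K=1000$, and let $z_*$ be a sufficiently large absolute constant.

\begin{lemma}\label{lem:persist}
Let $z\ge z_*$ and $\omega=8K\,\EE_\QQ[T]/(mz)\le1/10$. Put $\kappa_{-1}=0$ and $\kappa_t=z_t/K$ for $t\ge0$. Put $\eta_0=1/2$ and $\eta_t=e^{-9\kappa_{t-1}}/8$ for $t\ge1$. For integers $a\ge0$ and $0\le b\le b(z)$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\PP_0\{\Lambda(\rho(a,b)-1)<\eta_a\}\le\omega+e^{-z/K}$.
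\item If $a>b$, then $\PP_0\{\Lambda(\rho(a,b))\ge\eta_a\}\ge e^{-9\kappa_b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound three kinds of exceptional events.

\emph{Overspending.} Set $\omega_0=\omega$ and $\omega_t=e^{-z_{t-1}/2}$ for $t\ge1$. Markov's inequality gives
\begin{equation}\label{eq:markov}
8e^{9\kappa_{t-1}}\,\QQ\{T>m\kappa_t\}\le\omega e^{9\kappa_{t-1}}z/z_t\le\omega_t .
\end{equation}
Let $O_t$ be the event that $\Lambda(s-1)\ge\eta_t$ and $T(s)>m\kappa_t$ for some $s\ge1$. The event that $s$ is the first such stage belongs to $\mathcal F_{s-1}$. Changing measure on each of these events gives $\PP_0(O_t)\le\QQ\{T>m\kappa_t\}/\eta_t\le\omega_t$.

\emph{Irregular streams.} Call a stream $t$-irregular if its likelihood ratio is below $e^{-9\kappa_t}$ on some initial segment of cost at most $2\kappa_t$. This requires a centered normal random walk of total variance at most $2\kappa_t$ to fall below $-8\kappa_t$. By the exponential maximal inequality, the probability is at most $e^{-16\kappa_t}$. The event $I_t$ that more than $m/4$ streams are $t$-irregular thus has $\PP_0(I_t)\le4e^{-16\kappa_t}$. If $T(s)\le m\kappa_t$, at least $m/2$ streams have cost at most $2\kappa_t$. Outside $I_t$, therefore,
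\begin{equation}\label{eq:regular}
T(s)\le m\kappa_t\quad\Longrightarrow\quad|\{j:Z_j(s)\ge e^{-9\kappa_t}\}|\ge m/4 .
\end{equation}

\emph{Early decline.} Fix $t<b$, a stage $s$, and an $\mathcal F_s$-measurable set $A$ of at least $m/4$ streams. Put $u=b-t$ and $W(v)=|A|^{-1}\sum_{j\in A}Z_j(s+v)/Z_j(s)$. We claim that, conditionally on $\mathcal F_s$,
\begin{equation}\label{eq:decline}
\PP_0\{T(s+v)\le m\kappa_t\text{ and }W(v)<1/2\text{ for some }v\le u\}\le80e^{-z_t/4}.
\end{equation}
Freeze stream $j$ at the first step $v\ge1$ for which its cost in stage $s+v$ exceeds $z_{t+v-1}/8$. Let $\tilde Z_j(v)$ be the process $Z_j(s+v)/Z_j(s)$, stopped just before that stage. These processes are uncorrelated martingales with mean $1$, and $\EE_0\tilde Z_j(v)^2\le\exp(z_{t+v-1}/4)$ by \eqref{eq:growth}. Since $m>\exp(z_{b-1})$, their average over $A$ at step $u$ has variance at most $4e^{-3z_t/4}$. By Doob's inequality, the average is at least $3/4$ at all steps, except with probability $64e^{-3z_t/4}$.

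Define
\[
\Phi_v=\frac{\one\{T(s+v)\le m\kappa_t\}}{|A|}\sum_{j\in A}\tilde Z_j(v-1)\,\one\{j\text{ is frozen at step }v\}.
\]
When $T(s+v)\le m\kappa_t$, the fraction of $A$ frozen at step $v$ is at most $32z_t/(Kz_{t+v-1})$. Thus $\Phi_1\le1/8$. For $v\ge2$, the Cauchy--Schwarz inequality gives
\[
\EE_0\Phi_v\le\bigl(e^{z_{t+v-2}/4}\cdot z_te^{-z_{t+v-2}}\bigr)^{1/2}\le e^{-z_{t+v-2}/4}.
\]
Hence $\sum_{v\ge2}\Phi_v\le1/8$, except with probability $16e^{-z_t/4}$. If $T(s+v)\le m\kappa_t$, then $W(v)$ is at least the average of the $\tilde Z_j(v)$ minus $\Phi_1+\cdots+\Phi_v$. This proves \eqref{eq:decline}.

\emph{Proof of (i).} Let $s_0=0$ and $s_{t+1}=s_t+1+(b-t)^+$. Put $A_t=\{j:Z_j(s_t)\ge e^{-9\kappa_{t-1}}\}$ and $G_t=\{|A_t|\ge m/4\}$. The set $A_0$ contains every stream. Suppose that $G_t$ holds and that neither $O_t$ nor $I_t$ occurs. If $t<b$, suppose also that the event in \eqref{eq:decline}, with $s=s_t$ and $A=A_t$, does not occur.

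We have $W(0)=1$. The inequality $W(v)\ge1/2$ implies $\Lambda(s_t+v)\ge\eta_t$, and hence $T(s_t+v+1)\le m\kappa_t$. This in turn implies $W(v+1)\ge1/2$ if $v<b-t$. By induction, $\Lambda(s_{t+1}-1)\ge\eta_t$ and $T(s_{t+1})\le m\kappa_t$. Then $G_{t+1}$ holds by \eqref{eq:regular}. The excluded events have total probability at most
\[
\sum_{t\ge0}\bigl(\omega_t+4e^{-16\kappa_t}+80e^{-z_t/4}\bigr)\le\omega+e^{-z/K}.
\]
Since $s_{a+1}=\rho(a,b)$, this proves (i).

\emph{Proof of (ii).} Let $s=s_b$ and $E=G_b\cap\{T(s+1)\le m\kappa_b\}\in\mathcal F_s$. The preceding argument gives $\PP_0(E)\ge1/2$. On $E$, at least $m/8$ streams of $A_b$ have cost at most $8\kappa_b$ in stage $s+1$. Let $W$ be the average of their ratios $Z_j(s+1)/Z_j(s)$, and let $W=0$ outside $E$. Then
\[
\EE_0W\ge1/2,\qquad\EE_0W^2\le e^{8\kappa_b},\qquad W\le8e^{9\kappa_{b-1}}\Lambda(s+1).
\]
Since $T(s+2)$ is $\mathcal F_{s+1}$-measurable, \eqref{eq:markov} gives $\EE_0[W\one\{T(s+2)>m\kappa_b\}]\le\omega_b\le1/4$. By the Cauchy--Schwarz inequality,
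\[
\PP_0\{T(s+2)\le m\kappa_b\}\ge e^{-8\kappa_b}/16 .
\]
On this event, continue the induction of (i) with every $s_t$, $t>b$, increased by one. We need to exclude only $I_t$ for $t\ge b$ and $O_t$ for $t>b$, whose total probability is at most $10e^{-16\kappa_b}$. Thus $G_a$ holds with probability at least $e^{-9\kappa_b}$. Now $s_a=\rho(a,b)$, and $G_a$ implies $\Lambda(s_a)\ge\eta_a$.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose that an $r$-stage test has $\PP_0\{\text{reject}\}\le3\alpha/2$ and $\QQ\{\text{accept}\}\le3\alpha/k$. Then $\EE_0T\ge cmL$ and $\EE_\QQ T\ge c(L+mh_r)$.
\end{lemma}

\begin{proof}
We begin with the usual change-of-measure argument \citep[cf.][]{KCG}. The chain rule and the convexity of relative entropy give
\begin{equation}\label{eq:kl}
\KL(\PP_0\|\QQ)\le\frac{\EE_0T}{2m},\qquad\KL(\QQ\|\PP_0)\le\frac{\EE_\QQ T}{2}.
\end{equation}
Both error probabilities are at most $3\alpha/2\le0.15$. By data processing, both divergences are at least $0.85\log(2/(3\alpha))-\log2\ge L/3$. This proves the bounds that involve $L$.

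Next, $\EE_\QQ T\ge m/1000$. Otherwise, modify the test so that it stops and accepts just before its cost would exceed $m/50$. The modified test rejects with probability at least $0.8$ under $\QQ$ and at most $0.15$ under $\PP_0$. By \eqref{eq:kl} it has $\KL(\PP_0\|\QQ)\le1/100$, contrary to Pinsker's inequality.

It remains to treat $z=h_r/4\ge z_*$. By Lemma \ref{lem:levels}, $R(z)>r$, so we may pad the test to $s=R(z)-1$ stages. Suppose that $\omega\le1/20$, and apply Lemma \ref{lem:persist} with $a=a(z)$ and $b=b(z)$. We have
\begin{equation}\label{eq:accept}
3\alpha/k\ge\QQ\{\text{accept}\}\ge\eta_a\bigl(\PP_0\{\Lambda(s)\ge\eta_a\}-3\alpha/2\bigr).
\end{equation}
If $z_b\ge L$, then $s=\rho(a,b)-1$, and the bracket is at least $3/4$. If $z_b<L$, then $a>b$ and $s=\rho(a,b)$, and the bracket is at least $\alpha^{9/K}-3\alpha/2\ge\alpha^{9/K}/2$.

For $a=0$, the right side of \eqref{eq:accept} is therefore at least $3/8$. For $a\ge1$, we have $z_*\le z_{a-1}<\log(k/\alpha)$, so it is at least $(\alpha/k)^{18/K}/16>3\alpha/k$. Both cases are contradictions. Hence $\omega>1/20$, which gives $\EE_\QQ T\ge cmh_r$.
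\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We prove (i) under the weaker requirement that the error probability on $\mathcal G_\sigma$ is at most $3\alpha/2$.

This implies (ii). The first-stage allocation of a procedure in (ii) is finite and does not depend on $\sigma$. In standardized coordinates, the first-stage density of each instance of $\mathcal G_\sigma$, relative to the instance with zero means, tends to $1$ pointwise as $\sigma\to\infty$. By bounded convergence, the minimum of these finitely many densities has integral at least $2/3$ for large $\sigma$. Draw artificial first-stage data from this normalized minimum, and then run the remaining $r$ stages. On each instance, the law of the new run is at most $3/2$ times the original law. Error probabilities and expected sample sizes thus increase by a factor of at most $3/2$.

Now fix $\sigma$ and an $r$-stage procedure. Call an alternative \emph{flat} if all its means are $0$. Call it \emph{spiked} if one uniformly chosen system has mean $4\delta$ and the others have mean $0$. All spikes are placed independently. After standardization, these are the hypotheses $\PP_0$ and $\QQ$ with $\theta^2=32\delta^2/\sigma^2$. Define $\nu$ by $\theta^2\max_{\mathcal G_\sigma}\EE N=km\nu$. We must show that $\nu\ge c(L/k+L/m+h_r+g_r)$.

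\emph{The first three terms.} Give all systems of alternative $k$ the mean $2\delta$. Choose $I$ uniformly from $\{1,\ldots,k-1\}$, and make the other alternatives in this set spiked. Use the streams of the testing problem as alternative $I$, simulate everything else, and accept if and only if $I$ is selected.

Under $\PP_0$, the only good selection is $I$, so $\PP_0\{\text{reject}\}\le3\alpha/2$. Also $\EE_0T\le km\nu$. Under $\QQ$, the only good selection is $k$, and $I$ is independent of the run. Hence $\QQ\{\text{accept}\}\le3\alpha/(2(k-1))\le3\alpha/k$ and $\EE_\QQ T\le km\nu/(k-1)\le2m\nu$. Lemma \ref{lem:test} gives $\nu\ge c(L/k+L/m+h_r)$.

\emph{The square-root term.} Let $r=\rho(a,a)$ with $a\ge1$. Write $G=\ell_a(\min\{m,1/\alpha\})\le L$ and $g=g_r=\sqrt{\lambda G/k}$. Since $m\le e^k$, we have $\lambda/k\le2+L/k$. By the bound just proved, we may therefore assume that $g>C_1(1+\lambda/k)$ for a large absolute constant $C_1$. Suppose that $\nu\le c_1g$ for a small absolute constant $c_1$, and put $p=\lceil G/g\rceil$. The identities $G/g=kg/\lambda=\sqrt{kG/\lambda}$ give
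\begin{equation}\label{eq:p}
G\ge C_1^2,\qquad4\le p\le\min\{G/K,\,k/2\},\qquad p\nu\le2c_1G,\qquad k\nu\le c_1p\lambda .
\end{equation}
Moreover, $g>1$ implies $k<\lambda^2$, so $\lambda\le3(L+\log m)$ as in \eqref{eq:smallk}.

Let $\PP$ be the law of the run when a uniformly random set $\mathcal A$ of $p$ alternatives is flat and all the others are spiked. Include $\mathcal A$ and these spikes in $\mathcal F_0$. A superscript $i$ refers to the streams of alternative $i\in\mathcal A$. We show that the procedure learns little about $\mathcal A$ in its first $r-1$ stages, and cannot examine all of $\mathcal A$ in the last stage.

Choose $I$ uniformly from $\mathcal A$, and regard the sampling of alternative $I$ as a test. If $I$ is spiked instead of flat, then, given $\mathcal A\setminus\{I\}$, it is uniform among the $k-p+1$ spiked alternatives and independent of the run. Thus $\EE_\QQ T\le2m\nu$.

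Take $z=G/4$. Lemma \ref{lem:levels} gives $z_{a-1}<\min\{\log m,L\}$, so $b(z)\ge a$. By \eqref{eq:p}, $p\omega\le128Kc_1$. Apply Lemma \ref{lem:persist}(i) to the pair $(a-1,a)$, for which $\rho(a-1,a)=r-1$. With $\eta=\eta_{a-1}$, it yields
\[
\PP\{\Lambda^i(r-2)<\eta\text{ for some }i\in\mathcal A\}\le128Kc_1+Ge^{-G/(4K)}\le0.1 .
\]
We have $G/\eta\le32L$. For $a=1$ this is immediate, and for $a\ge2$ it follows from $G/\eta=32z\exp(9z_{a-2}/K)\le32z_{a-1}$. Since $T^i(r-1)$ is $\mathcal F_{r-2}$-measurable, a change of measure gives
\[
\EE\sum_{i\in\mathcal A}T^i(r-1)\,\one\{\Lambda^i(r-2)\ge\eta\}\le2pm\nu/\eta\le128c_1mL .
\]
Consequently, the event $E_1=\{\sum_{i\in\mathcal A}T^i(r-1)\le mL/K\}$ has probability at least $0.8$.

Define
\[
\Gamma=\frac1m\sum_{i\in\mathcal A}\sum_{j=1}^m\max\{0,-\log Z_j^i(r-1)\}.
\]
Each summand is at most $\bigl(n_j^i(r-1)+1+M_j^i(r-1)^2\bigr)/2$. Stop the run just before the total cost on $\mathcal A$ would exceed $mL/K$. The second moments of the stopped martingales $M_j^i$ sum to at most $mL/K$. Hence $\EE[\Gamma\one_{E_1}]\le L/K+p/2\le3L/(2K)$. By Markov's inequality, the event
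\[
E=\{\Gamma\le15L/K\}\cap\{\theta^2N\le10km\nu\}\in\mathcal F_{r-1}
\]
has probability at least $1/2$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:product}
\prod_{i\in\mathcal B}\Lambda^i(r-1)\ge e^{-\Gamma}\qquad\text{for every }\mathcal B\subseteq\mathcal A .
\end{equation}
Also, each $i\in\mathcal A$ has at least $m/2$ streams with $Z_j^i(r-1)\ge e^{-2\Gamma}$.

Put $y=\log m+L/K\ge\lambda/(3K)$. On $E$, at most $40k\nu/y\le120Kc_1p\le p/2$ alternatives have cost above $my/4$ in stage $r$. We can thus choose, on the basis of $\mathcal F_{r-1}$, two alternatives $i_1,i_2\in\mathcal A$ whose costs in that stage are at most $my/4$. Each has at least $m/4$ streams with $Z_j^i(r-1)\ge e^{-2\Gamma}$ and last-stage cost at most $y$. The average of their ratios $Z_j^i(r)/Z_j^i(r-1)$ has conditional mean $1$ and second moment at most $1+4e^y/m\le5e^{L/K}$. The Paley--Zygmund inequality gives
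\begin{equation}\label{eq:pz}
\PP\{\Lambda^i(r)\ge e^{-2\Gamma}/8\mid\mathcal F_{r-1}\}\ge e^{-L/K}/20,\qquad i=i_1,i_2 .
\end{equation}

Finally, given $\mathcal F_0$ and $i\in\mathcal A$, spike every member of $\mathcal A$ except $i$. The resulting law has density $\prod_{l\in\mathcal A\setminus\{i\}}\Lambda^l(r)$ with respect to $\PP$, and its only good selection is $i$. Sum the error probabilities over $i\in\mathcal A$. Since $i_1$ and $i_2$ cannot both be selected,
\[
\frac{3p\alpha}{2}\ge\EE\sum_{i\in\mathcal A}\one\{i^*\ne i\}\prod_{l\in\mathcal A\setminus\{i\}}\Lambda^l(r)
\ge\EE\Bigl[\one_E\min\{\Lambda^{i_1}(r),\Lambda^{i_2}(r)\}\prod_{l\in\mathcal A\setminus\{i_1,i_2\}}\Lambda^l(r)\Bigr].
\]
Given $\mathcal F_{r-1}$, the variables $\Lambda^l(r)$ are independent, with means $\Lambda^l(r-1)$. By \eqref{eq:product} and \eqref{eq:pz}, the right side is at least
\[
\frac12\cdot\frac{e^{-30L/K}}{8}\cdot\frac{e^{-2L/K}}{400}\cdot e^{-15L/K}=\frac{e^{-0.047L}}{6400}.
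\]
The left side is at most $Le^{-L}$. Since $L\ge G\ge C_1^2$, this is a contradiction. Hence $\nu>c_1g_r$, and the proof is complete.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2017)]{AAAK}
Agarwal, A., S. Agarwal, S. Assadi, and S. Khanna (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{Conference on Learning Theory}.

\bibitem[Cohen-Addad et~al.(2018)]{CMM}
Cohen-Addad, V., F. Mallmann-Trenn, and C. Mathieu (2018). Instance-optimality in the noisy value- and comparison-model. arXiv:1806.08182.

\bibitem[Fan et~al.(2020)]{FHZ}
Fan, W., L.~J. Hong, and X. Zhang (2020). Distributionally robust selection of the best. \emph{Management Science} 66(1), 190--208. arXiv:1903.05828.

\bibitem[Floyd and Rivest(1975)]{FR}
Floyd, R.~W. and R.~L. Rivest (1975). Expected time bounds for selection. \emph{Communications of the ACM} 18(3), 165--172.

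\bibitem[Gao et~al.(2017)]{Gao}
Gao, S., H. Xiao, E. Zhou, and W. Chen (2017). Robust ranking and selection with optimal computing budget allocation. \emph{Automatica} 81, 30--36.

\bibitem[Garivier et~al.(2016)]{GKK}
Garivier, A., E. Kaufmann, and W.~M. Koolen (2016). Maximin action identification: A new bandit framework for games. \emph{Conference on Learning Theory}. arXiv:1602.04676.

\bibitem[Goyal and Saks(2010)]{GS}
Goyal, N. and M. Saks (2010). Rounds vs.\ queries tradeoff in noisy computation. \emph{Theory of Computing} 6, 113--134.

\bibitem[Hassidim et~al.(2020)]{HKS}
Hassidim, A., R. Kupfer, and Y. Singer (2020). An optimal elimination algorithm for learning a best arm. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Jin et~al.(2019)]{Jin}
Jin, T., J. Shi, X. Xiao, and E. Chen (2019). Efficient pure exploration in adaptive round model. \emph{Advances in Neural Information Processing Systems}.

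\bibitem[Kaufmann et~al.(2016)]{KCG}
Kaufmann, E., O. Capp\'e, and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research} 17(1), 1--42.

\bibitem[Kaufmann and Koolen(2017)]{KK17}
Kaufmann, E. and W.~M. Koolen (2017). Monte-Carlo tree search by best arm identification. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Kaufmann and Koolen(2021)]{KK21}
Kaufmann, E. and W.~M. Koolen (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research} 22.

\bibitem[Li et~al.(2026)]{LNJ}
Li, Y., T. Nguyen, and K.-S. Jun (2026). $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.

\bibitem[Li et~al.(2025)]{LWH}
Li, Z., Y. Wan, and L.~J. Hong (2025). Sequential additivity in distributionally robust ranking and selection. arXiv:2509.06147.

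\bibitem[Lorden(1983)]{Lorden}
Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \emph{Annals of Statistics} 11(1), 129--140.

\bibitem[Lugosi and Mendelson(2019)]{LM}
Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics} 19, 1145--1190.

\bibitem[Stein(1945)]{Stein}
Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics} 16(3), 243--258.

\bibitem[Tuynman and Degenne(2025)]{TD}
Tuynman, A. and R. Degenne (2025). The batch complexity of bandit pure exploration. arXiv:2502.01425.

\bibitem[Wan et~al.(2023)]{Wan}
Wan, Y., L.~J. Hong, and W. Fan (2023). Upper-confidence-bound procedure for robust selection of the best. \emph{Proceedings of the Winter Simulation Conference}.

\end{thebibliography}

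\end{document}
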